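# Self-Consistent Predictor Feedback for Forward Complete Nonlinear Systems with Bounded, Load-Dependent Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design a predictor feedback for a nonlinear ODE actuated through an inhomogeneous transport PDE. The transport speed depends on the history of the ODE and on the *load* of the actuator: integrals of the PDE state and, under density control, the current input. The arrival time of the present input then depends on future inputs. We add to the multi-layer predictor of Li, Shang and Diagne a forecast of the load, and prove that a forecast which reproduces itself always exists. The resulting controller compensates the delay exactly after one transit and gives global asymptotic stability in the supremum norm. We assume a forward complete plant with a globally stabilizing nominal feedback, a speed bounded away from zero (and bounded above under flux control), and a source with linear growth in the PDE state and restricted growth in the ODE state. No smallness condition is imposed. When the speed does not depend on the load, the controller is static and extends the theorem of Li, Shang and Diagne to nonlinear friction and ODE-dependent sources, without input-to-state stability or compatibility conditions. A variant that tests finitely many forecasts on a finite horizon remains globally stabilizing and tolerates small disturbances. An example shows that exact compensation cannot in general depend continuously on the initial state.

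## 1 Introduction

### 1.1 State of the art of predictor feedback design

A predictor feedback applies a nominal control law to the state that the plant will have when the present input reaches it. For forward complete plants with a constant delay, this gives global asymptotic stability [14]. The idea extends to variable delays when present data determine the arrival time. This is so if the transport speed depends on the ODE state [12], on the outflow of the actuator [11], or on the local value of the PDE state [4], the last result being local. Strecker, Aamo and Cantoni [18] treat nonlinear source terms by predicting forward and then integrating backward along a characteristic. Their result is global for state-independent speeds and globally Lipschitz data, and local for quasilinear systems.

Our starting point is the work of Li, Shang and Diagne [15]. Their speed is a function of a moving-window integral of the ODE state, and their source is a Lipschitz recycling term plus a linear friction. They prove global asymptotic stability under density control and under flux control [15, Theorems 2 and 9]. They require an input-to-state stable (ISS) nominal loop, two-sided bounds on the speed, and compatible Lipschitz data. Their predictor can be computed because the speed does not depend on the actuator state.

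Two standard models lack this property. In a re-entrant factory, the speed is a function of the work in progress [2]. Well-posedness, controllability and stabilization of that conservation law, with no ODE attached, are studied in [8–10]. In a hydraulic delay, the speed is a function of the current input. For linear plants, approximate predictors give local stability [6, 13], and complete compensation is known for plants of a special structure [3]. In both models, the inputs applied during a transit change its duration. We know of no earlier result on global exact compensation for a general nonlinear plant in this situation.

### 1.2 Contributions

The positive results below hold under Assumptions 1–4: forward completeness, a globally stabilizing nominal feedback, bounds on the speed, and a growth bound on the source.

**(1) A self-consistent prediction layer.** We allow any locally Lipschitz dependence of the speed on the load. A forecast of the load determines a control, which in turn produces a load. We bound this map independently of the forecast and deduce that it has a fixed point. A selection rule allows the forecast to be recomputed from the measured state at arbitrary update times. Exact compensation and a global $\mathcal{KL}$ estimate follow (Theorem 1).

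**(2) Nonlinear sources and weaker hypotheses.** Theorem 1 contains both theorems of [15], with the same control laws. It admits the nonlinear friction and, subject to the growth bound, the ODE-dependent sources excluded in [15, Remark 8]. It needs neither ISS nor compatibility, and under density control it needs no upper bound on the speed. The backward integration used for the source is that of [18].

**(3) Finite computation and robustness.** Global stability persists if the exact fixed point is replaced by a member of a finite list that passes a finite-horizon test. This controller gives up exactness, but it tolerates small disturbances (Theorem 2).

**(4) An obstruction to continuity.** For a scalar linear plant fed by a congested conveyor, the fixed point is not always unique, and no exact compensator depends continuously on the initial state (Proposition 1).

Section 2 states and proves the main result. Section 3 treats inexact forecasts and disturbances, Section 4 gives two applications, and Section 5 concludes. The lemmas are proved in the appendices.

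## 2 Mixed PDE-ODE under load-dependent transport speed and nonlinear sources

### 2.1 Problem statement and main result

Let $D,\tau>0$. We treat density control ($\iota=0$) and flux control ($\iota=1$) together. For $x\in[0,D]$ and $t\ge0$, the system is

$$\dot X(t)=f(X(t),q(t)),\qquad q(t)=\Lambda(t)^\iota u(0,t),\tag{1}$$

$$\partial_tu(x,t)=\Lambda(t)\,\partial_xu(x,t)+G\big(x,u(x,t),u(0,t),X(t)\big),\tag{2}$$

$$\Lambda(t)^\iota u(D,t)=U(t),\tag{3}$$

with $X\in\mathbb R^n$ and scalar $u$. The speed $\Lambda$ and the load $W\in\mathbb R^\nu$ are

$$\Lambda(t)=\lambda\Big(X(t),\int_{t-\tau}^tX(\theta)\,d\theta,\,W(t)\Big),\tag{4}$$

$$W(t)=\int_0^Dm(x,u(x,t))\,dx+m_D(u(D,t)).\tag{5}$$

The functions $f,G,\lambda,m,m_D$ are locally Lipschitz, and $f(0,0)=0$. The state $z(t)=(X(t+\cdot),u(\cdot,t))$ lies in $\mathcal Z=C([-\tau,0];\mathbb R^n)\times L^\infty(0,D)$. For $z=(h,u_0)$ we set $\|z\|=\|h\|_\infty+\|u_0\|_\infty$.

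**Assumption 1.** There are a proper $C^1$ function $\Theta:\mathbb R^n\to[0,\infty)$, a constant $L_0\ge0$ and $\mathcal G\in\mathcal K_\infty$ such that

$$\nabla\Theta(X)\cdot f(X,q)\le L_0\Theta(X)+\mathcal G(|q|).\tag{6}$$

This is the Lyapunov form of forward completeness [1], also used in [15].

**Assumption 2.** There are a locally Lipschitz $\kappa$ with $\kappa(0)=0$ and $\eta\in\mathcal{KL}$ such that all solutions of $\dot X=f(X,\kappa(X))$ satisfy $|X(t)|\le\eta(|X(0)|,t)$.

**Assumption 3.** We have $\lambda\ge\underline\lambda>0$. If $\iota=1$, then also $\lambda\le\bar\lambda<\infty$ and $m_D=0$.

**Assumption 4.** There are $L\ge0$ and a continuous nondecreasing $\gamma$ with $\gamma(0)=0$ such that, for every $c>0$,

$$|G(x,a,v,X)|\le L(|a|+|v|)+\gamma(|X|),\qquad \sup_X\frac{\mathcal G(c\gamma(|X|))}{1+\Theta(X)}<\infty.\tag{7}$$

The second condition holds for every bounded $\gamma$. If $f$ has linear growth, it holds for linear $\gamma$, with $\Theta$ and $\mathcal G$ quadratic.

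**Solutions.** Let $\xi(t)=\int_0^t\Lambda$ be the distance travelled by the medium, and let $\sigma=\xi^{-1}$. As is customary for transport delays [17], we use $s=\xi(t)$ as the independent variable. We label each characteristic by the distance $y$ at which it reaches $x=0$, and put

$$p_1(s)=X(\sigma(s)),\qquad a(y,s)=u(y-s,\sigma(s)),\quad (y-D)^+\le s\le y.$$

Write $b(s)$ for the inlet value of $u$, and replace the load by a given signal $\omega(s)$. This yields the following system, denoted by $\Sigma$:

$$p_1'=\frac{f(p_1,\ell^\iota p_2)+d}{\ell},\qquad\sigma'=\frac1\ell,\qquad p_1(0)=h(0),\quad\sigma(0)=0,\tag{8}$$

$$p_2(s)=a(s,s),\qquad p_3(s)=\int_{\sigma(s)-\tau}^{\sigma(s)}X(\theta)\,d\theta,\qquad\ell=\lambda(p_1,p_3,\omega),\tag{9}$$

$$\partial_sa(y,s)=\frac{G\big(y-s,a(y,s),p_2(s),p_1(s)\big)}{\ell(s)},\tag{10}$$

$$a(y,0)=u_0(y)\ \ (y<D),\qquad a(y,y-D)=b(y-D)\ \ (y\ge D).\tag{11}$$

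Here $X=h$ on $[-\tau,0]$ and $X\circ\sigma=p_1$. The signals $\omega,b,d$ are measurable and locally bounded. The disturbance $d$ is zero except in Lemma 1 and Section 3.

A solution of $\Sigma$ has $a$ measurable and locally bounded, with $p_1$, $\sigma$ and almost every $a(y,\cdot)$ locally absolutely continuous. Its state and its load at distance $s$ are

$$z[s]=\big(X(\sigma(s)+\cdot),\,a(s+\cdot,s)\big),\qquad W[s]=\int_s^{s+D}m(y-s,a(y,s))\,dy+m_D(b(s)).\tag{12}$$

A solution of (1)–(5) is a solution of $\Sigma$ with $\omega(s)=W[s]$ almost everywhere. This is the usual notion of solution along characteristics.

**The predictor.** A *forecast* is a bounded continuous map $\omega:[0,\infty)\to\mathbb R^\nu$. Given $z$ and a forecast, the functions $p_1,p_2,p_3,\ell$ on $[0,D]$ do not depend on $b$ (Lemma 2). We define $\Phi(z,\omega)=\psi(0)$, where $\psi$ solves the backward problem

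$$\psi'(s)=\frac{G\big(D-s,\psi(s),p_2(s),p_1(s)\big)}{\ell(s)},\qquad\psi(D)=\frac{\kappa(p_1(D))}{\ell(D)^\iota}.\tag{13}$$

**The forecast layer.** A solution of $\Sigma$ on $[0,\infty)$ is *compensated* if the mismatch

$$w(s)=\ell(s)^\iota p_2(s)-\kappa(p_1(s))\tag{14}$$

vanishes for almost all $s\ge D$. By Lemma 3, each pair $(z,\omega)$ has exactly one compensated solution, $b$ being part of the unknown. We call it the *forecast trajectory*. Along it, we define

$$(\mathcal T_z\omega)(s)=W[s],\qquad\mu(z,\omega)=\min\{c\ge0:\ w=0\text{ a.e. on }(c,\infty)\}\le D.\tag{15}$$

Let $\mathcal F(z)$ be the set of *self-consistent* forecasts, those with $\mathcal T_z\omega=\omega$. Let $\mathcal F^*(z)$ be the set of minimizers of $\mu(z,\cdot)$ on $\mathcal F(z)$.

**The control law.** Take update times $0=t_0<t_1<\cdots$, either finitely many or tending to infinity. In the first case the last interval is unbounded. At time $t_k$, choose any $\omega_k\in\mathcal F^*(z(t_k))$ and apply

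$$U(t)=\Lambda(t)^\iota\,\Phi\big(z(t),\ \omega_k(\xi(t)-\xi(t_k)+\cdot)\big),\qquad t_k\le t<t_{k+1}.\tag{16}$$

This law is causal. It has no algebraic loop, since $\Lambda(t)$ is a function of $z(t)$ when $\iota=1$.

**Theorem 1.** *Under Assumptions 1–4, $\mathcal F^*(z)$ is nonempty for every $z\in\mathcal Z$. There is $\beta\in\mathcal{KL}$ such that the following hold for every initial state $(h,u_0)\in\mathcal Z$, every sequence of update times and every choice of $\omega_k\in\mathcal F^*(z(t_k))$.*

*(a) The closed loop (1)–(5), (16) has a unique solution on $[0,\infty)$.*

*(b) Let $t^*\le D/\underline\lambda$ be the first transit time, defined by $\xi(t^*)=D$. Then*

$$q(t)=\kappa(X(t))\quad\text{for almost all }t\ge t^*.\tag{17}$$

*(c) For all $t\ge0$,*

$$\sup_{\theta\in[t-\tau,t]}|X(\theta)|+\|u(\cdot,t)\|_\infty\le\beta\big(\|h\|_\infty+\|u_0\|_\infty,\,t\big).\tag{18}$$

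*(d) If $\lambda$ does not depend on $W$, then $\Phi$ does not depend on $\omega$, and (16) is a static feedback.*

*(e) Suppose that $\lambda$ does not depend on $W$, or that $t_0$ is the only update time. If $u_0$ is Lipschitz and $u_0(D)=\Phi(z(0),\omega_0)$, then $X\in C^1([0,\infty))$ and $u$ is locally Lipschitz.*

**Remark 1.** In [15], $\lambda$ depends only on the window integral and $G=g(x,u(0,t))+c(x)u(x,t)$. The hypotheses of [15], including its bounds on the speed, imply Assumptions 1–4 with $\gamma=0$. Solving (13) gives

$$\Phi=\frac{\kappa(p_1(D))}{K(D)\,\ell(D)^\iota}-\int_0^D\frac{g(D-y,p_2(y))}{K(y)\,\ell(y)}\,dy,\qquad K(y)=\exp\int_0^y\frac{c(D-s)}{\ell(s)}\,ds.$$

Thus (16) reduces to the control laws of [15], and Theorem 1 contains Theorems 2 and 9 of that paper.

**Remark 2.** The lower speed bound and the growth bound cannot simply be deleted. Take $\dot X=X+q$ and $u_0=0$. If $G=0$, $\lambda=1/(1+X^2)$ and $X(0)^2>1/(2D)$, then $\xi(t)<D$ for all $t$, so no input arrives. If $\lambda=1$ and $G=-u(x,t)^3$, then $|q|\le(2D)^{-1/2}$ for every input, so large states diverge.

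The proof of Theorem 1 rests on four lemmas. We measure differences of states in the weaker norm

$$|z|_*=|h(0)|+\max_{\theta\in[-\tau,0]}\Big|\int_\theta^0h\Big|+\|u_0\|_{L^1}.$$

For two solutions, one marked by a tilde, we write $\langle g\rangle=|g-\tilde g|$.

**Lemma 1 (Comparison).** *Let $f,G,\lambda$ be locally Lipschitz with $\lambda\ge\underline\lambda$. Consider two solutions of $\Sigma$ on $[0,S]$ for which $h,p_1,a,\omega,d$ are bounded by $M$. Put*

$$\Delta(s)=|z-\tilde z|_*+\int_0^s\big(\langle\omega\rangle+\langle b\rangle+\langle d\rangle\big).$$

*There is $C=C(M,S)$ such that*

$$|z[s]-\tilde z[s]|_*+\langle\sigma\rangle(s)+\int_0^s\langle p_2\rangle\le C\Delta(s),\tag{19}$$

$$\langle\ell\rangle\le C(\Delta+\langle\omega\rangle),\qquad\langle a\rangle(y,s)\le C\big(\Delta(s)+\langle a\rangle(y,(y-D)^+)\big).\tag{20}$$

Assumptions 1–4 are in force in the remaining lemmas.

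**Lemma 2 (Predictor states).** *For all $z,\omega,b$, system $\Sigma$ has a unique solution on $[0,\infty)$. On $[0,D]$, the functions $p_1,p_3,\sigma,\ell$ and, almost everywhere, $p_2$ do not depend on $b$. There is $\alpha\in\mathcal K_\infty$, independent of $\omega$, with*

$$\max_{[0,D]}|p_1|+\|p_2\|_{L^\infty(0,D)}\le\alpha(\|z\|).$$

**Lemma 3 (Compensated solutions).**

*(i) Each $z$ and each forecast $\omega$ have exactly one compensated solution. Along it, $\sigma(s)\to\infty$ and*

$$b(s)=\Phi(z[s],\omega(s+\cdot)).\tag{21}$$

*(ii) There is $\beta_0\in\mathcal{KL}$ with $\beta_0(r,0)\ge r$ such that every compensated solution, for any measurable locally bounded $\omega$, satisfies*

$$|p_1(s)|+\|a(\cdot,s)\|_\infty\le\beta_0(\|z\|,\sigma(s)),\qquad s\ge0.\tag{22}$$

*(iii) On sets of states and forecasts that are bounded in the supremum norm,*

$$|\Phi(z,\omega)-\Phi(\tilde z,\tilde\omega)|\le C\big(|z-\tilde z|_*+\|\omega-\tilde\omega\|_{C[0,D]}\big).\tag{23}$$

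*(iv) If $\omega$ and $u_0$ are Lipschitz and $u_0(D)=\Phi(z,\omega)$, then $\ell$ and $a$ are Lipschitz along the forecast trajectory.*

**Lemma 4 (Self-consistent forecasts).** *For each $r>0$ there is $M_r$ such that, if $\|z\|\le r$, then $\mathcal T_z$ maps every forecast into*

$$\Omega_r=\{\omega:\ \|\omega\|_\infty\le M_r,\ \operatorname{Lip}\omega\le M_r\}.$$

*For $\|z\|,\|\tilde z\|\le r$, $\omega,\tilde\omega\in\Omega_r$ and $S>0$,*

$$\|\mathcal T_z\omega-\mathcal T_{\tilde z}\tilde\omega\|_{C[0,S]}\le C_{r,S}\big(|z-\tilde z|_*+\|\omega-\tilde\omega\|_{C[0,S+D]}\big).\tag{24}$$

*The set $\mathcal F(z)$ is nonempty and compact for locally uniform convergence, and $\mathcal F^*(z)$ is nonempty.*

**Proof of Theorem 1.** The first assertion is part of Lemma 4.

(a) Consider one update interval and measure distance from its start. The forecast trajectory of $(z(t_k),\omega_k)$ has $W[s]=\omega_k(s)$, so it solves (1)–(5). By (21) it satisfies (16). It covers the whole interval because $\sigma(s)\to\infty$.

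For uniqueness, take two closed-loop solutions from the same state on a compact distance interval. By (23) and (12),

$$\langle b\rangle\le C|z[s]-\tilde z[s]|_*,\qquad\langle W\rangle\le C\big(|z[s]-\tilde z[s]|_*+\langle b\rangle\big).\tag{25}$$

Both solve $\Sigma$ with their own loads in place of $\omega$. So (19) gives $\Delta(s)\le C\int_0^s\Delta$, and hence $\Delta=0$. Concatenating the update intervals proves (a).

(b) Put $s_k=\xi(t_k)$ and $\mu_k=\mu(z(t_k),\omega_k)$. System $\Sigma$ is invariant under shifts of $s$, and a tail of a compensated solution is compensated. By the uniqueness in Lemma 3(i), the tail of the $k$th forecast trajectory is therefore the forecast trajectory of

$$\big(z(t_{k+1}),\ \omega_k(s_{k+1}-s_k+\cdot)\big).$$

This shifted forecast belongs to $\mathcal F(z(t_{k+1}))$, and its value of $\mu$ is $(\mu_k-s_{k+1}+s_k)^+$. Since $\omega_{k+1}$ minimizes $\mu$,

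$$s_{k+1}+\mu_{k+1}\le\max\{s_k+\mu_k,\ s_{k+1}\}.$$

As $\mu_0\le D$, induction gives $s_k+\mu_k\le\max\{D,s_k\}$. On $[s_k,s_{k+1})$, the closed-loop mismatch vanishes almost everywhere beyond $s_k+\mu_k$. Hence it vanishes for almost all $s\ge D$, which is (17).

(c) Since $\xi(t)\ge\underline\lambda t$, the solution is defined for all $s\ge0$. It is compensated by (b). Estimate (22) and $\|h\|_\infty\le\beta_0(\|z(0)\|,0)$ give (18) with

$$\beta(r,t)=2\beta_0\big(r,(t-\tau)^+\big).\tag{26}$$

(d) The forecast enters (8)–(11) and (13) only through the last argument of $\lambda$.

(e) In both cases the solution is the forecast trajectory of $(z(0),\omega_0)$, and $\omega_0$ is Lipschitz by Lemma 4. By Lemma 3(iv), $q$ is continuous and $u(x,t)=a(x+\xi(t),\xi(t))$ is locally Lipschitz. ∎

### 2.2 Predictor feedback design methodology

**Interpretation of the load-dependent delay.** The layers $p_1,p_2,p_3$ are those of [15]. They predict the ODE state, the outflow and the window integral, and (14) is the backstepping variable of that paper. Material that enters at distance $s$ is sized according to the ODE state at distance $s+D$, yet it affects the speed during the whole transit. The equation $\omega=\mathcal T_z\omega$ therefore has both advanced and retarded arguments, and forward marching does not solve it.

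**Interpretation of the compensator design.** The bound (22) is the same for all forecasts, right or wrong. This gives an invariant set for $\mathcal T_z$ without any smallness condition. The set is compact because the load of a compensated solution is Lipschitz however rough the forecast is.

Changing from one fixed point to another alters the arrival times of the material in transit, and could postpone compensation. Minimizing $\mu$ prevents this. The comparison with the shifted forecast in part (b) follows the variable-horizon argument of receding-horizon control [16].

## 3 Generalization to inexact forecasts and disturbances

Theorem 1 uses an exact fixed point on an infinite horizon and makes no claim of robustness. We now consider

$$\dot X=f(X,q)+d,\qquad U(t)=\Lambda(t)^\iota\Big[\Phi\big(z(t),\omega_k(\xi(t)-\xi(t_k)+\cdot)\big)+e\Big].\tag{27}$$

The term $e$ collects actuator errors and errors in evaluating $\Phi$. The measurable signals $d,e$ are parametrized by distance. No trajectory is lost in this way, since $\xi$ is invertible along each of them. The *residual* of a forecast is

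$$\operatorname{res}_S(z,\omega)=\|\mathcal T_z\omega-\omega\|_{C[0,S]}.$$

It is computed by one simulation over the distance $S+D$.

The controller uses positive functions $T(r),S(r),\delta(r)$, finite lists $\mathcal L(r)$ of forecasts, and a floor $\varepsilon\ge0$. At time $t_k$ it proceeds as follows.

1. Let $r_k$ be the smallest number $2^j$, $j\in\mathbb Z$, with $2^j\ge\max\{\|z(t_k)\|,\varepsilon\}$.
2. Choose any $\omega_k\in\mathcal L(r_k)$ with $\operatorname{res}_{S(r_k)}(z(t_k),\omega_k)\le\delta(r_k)$.
3. Apply (27) until $t_{k+1}=t_k+T(r_k)$.

If $\varepsilon=0$ and $z(t_k)=0$, we take $U=0$ and $d=0$ from then on. Passing from steering controls to a feedback by sampling is in the spirit of [7].

**Theorem 2.** *Under Assumptions 1–4, one can choose $T,S,\delta$ and finite lists $\mathcal L(r)$ of piecewise linear forecasts so that the following hold.*

*(a) If $\|z\|\le r$, some $\omega\in\mathcal L(r)$ has $\operatorname{res}_{S(r)}(z,\omega)\le\delta(r)/2$.*

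*(b) There are $\hat\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$, independent of $\varepsilon$, with this property. For every $z(0)\in\mathcal Z$, if $|d|,|e|\le\delta(r_k)$ on each $[t_k,t_{k+1})$, then the closed loop has a unique global solution for the chosen forecasts, and*

$$\|z(t)\|\le\hat\beta(\|z(0)\|,t)+\chi(2\varepsilon),\qquad t\ge0.\tag{28}$$

*(c) For each $\varepsilon>0$ and $r>0$, one positive constant bound on $|d|$ and $|e|$ suffices in (b) for all $\|z(0)\|\le r$.*

In particular, $\varepsilon=0$ and $d=e=0$ give global asymptotic stability. The proof uses the next lemma, in which $\beta$ is given by (26).

**Lemma 5 (One update period).** *For each $r>0$ there are $T\ge1$ and $S,\delta>0$ with the following property. Suppose that $\|z(0)\|\le r$, $\omega_0\in\Omega_r$, $\operatorname{res}_S(z(0),\omega_0)\le\delta$ and $|d|,|e|\le\delta$. Then the closed loop with (27) has a unique solution for $t\in[0,T]$, and*

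$$\sup_{[0,T]}\|z(t)\|\le\chi(r):=\beta(r,0)+r/4,\qquad\|z(T)\|\le r/2.$$

**Proof of Theorem 2.** Take $T,S,\delta$ from Lemma 5.

(a) Interpolate the elements of $\Omega_r$ linearly on a fine grid of $[0,S+D]$, and extend them as constants. The interpolants form a compact finite-dimensional subset of $\Omega_r$. Hence a finite set $\mathcal L(r)$ of them approximates every element of $\Omega_r$ on $[0,S+D]$ to within $\delta/(2C_{r,S}+2)$. Approximate an element of $\mathcal F(z)$ and apply (24).

(b) Apply Lemma 5 on successive intervals. Since $T\ge1$, the solution is global. Let $\bar\varepsilon\le2\varepsilon$ be the smallest power of two not below $\varepsilon$, with $\bar\varepsilon=0$ if $\varepsilon=0$. Then

$$\|z(t)\|\le\chi(r_k)\ \text{ on }[t_k,t_{k+1}],\qquad\bar\varepsilon\le r_{k+1}\le\max\{r_k/2,\bar\varepsilon\}.$$

If $r_k=\bar\varepsilon$, then (28) holds on this interval. If $r_k>\bar\varepsilon$, then $2\|z(0)\|\ge r_0>\dots>r_k$ and $t\le\sum_{i\le k}T(r_i)$.

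Define $B(r,t)=\chi(2^j)$, where $j$ is the largest integer such that

$$2^j\le2r\qquad\text{and}\qquad\sum_{i:\ 2^j\le2^i\le2r}T(2^i)\ge t.$$

In the second case we have $\|z(t)\|\le B(\|z(0)\|,t)$. The function $B$ is nondecreasing in $r$, is at most $\chi(2r)$, and decreases to zero in $t$. With $B(0,t)=0$, it is dominated by the $\mathcal{KL}$ function

$$\hat\beta(r,t)=r\exp(-t)+\int_1^2\!\!\int_0^1B\big(cr,(t-\theta)^+\big)\,d\theta\,dc.$$

(c) Only the finitely many powers of two in $[\varepsilon,2\max\{r,\varepsilon\}]$ can occur as $r_k$. Take the smallest of their tolerances. ∎

## 4 Application to hydraulic delays and to a congested conveyor

### 4.1 Input-dependent hydraulic delay

Consider

$$\dot X(t)=f\big(X(t),U(\phi(t))\big),\qquad\int_{\phi(t)}^t\lambda(U(\theta))\,d\theta=D.\tag{29}$$

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\lambda\ge\underline\lambda>0$ be locally Lipschitz. For every $X(0)$ and every bounded measurable input history, the law (16) gives $U(\phi(t))=\kappa(X(t))$ for almost all $t$ with $\phi(t)\ge0$, and*

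$$|X(t)|+\|U\|_{L^\infty(\phi(t),t)}\le\beta\big(|X(0)|+\|U\|_{L^\infty(\phi(0),0)},\,t\big).$$

*For $t\ge0$, the input takes values in the range of $\kappa$.*

**Proof.** Put $u(x,t)=U(\theta)$, where $\int_\theta^t\lambda(U)=D-x$. This turns (29) into (1)–(5) with $\iota=0$, $G=0$, $m=0$ and $m_D(u)=u$. Apply Theorem 1 with $h\equiv X(0)$, and note that $\Phi=\kappa(p_1(D))$. ∎

Unlike the results of [6, 13], this statement is global and covers nonlinear plants.

### 4.2 A conveyor with no continuous exact compensator

Take $\iota=1$, $D=1$, $G=0$ and

$$\dot X=X+q,\qquad\kappa(X)=-2X,\qquad\Lambda=\lambda(W),\qquad W=\int_0^1u\,dx.\tag{30}$$

Let $\lambda$ be smooth and nonincreasing, equal to $1$ for $W\le1$ and to $1/5$ for $W\ge2$. Assumptions 1–4 hold. For $\rho>0$, let $z_\rho$ be the state with backlog $h\equiv-\rho$ and empty line $u_0=0$.

**Proposition 1.** *For each $\rho>0$, choose any solution of (30) from $z_\rho$ that satisfies (17). Then its first transit time $t^*$ is not a continuous function of $\rho$. Consequently:*

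- *no static or dynamic controller whose closed-loop load $W(t)$ is continuous in the initial state, for each $t$, achieves (17) for all initial states;*
- *$\mathcal F(z_\rho)$ has more than one element for some $\rho$.*

**Proof.** We have $t^*\in[1,5]$ and $q=0$ before $t^*$. After $t^*$, (17) gives

$$q(t)=Ae^{-(t-t^*)},\qquad A=2\rho e^{t^*}.$$

Since $G=0$, the load equals the mass that leaves during the next transit: $W[s]=\int_{\sigma(s)}^{\sigma(s+1)}q\,dt$. Since $\lambda\le1$, we have $\sigma(s+1)-t^*\ge s$. Therefore

$$A(1-e^{-s})\le W[s]\le A,\qquad0\le s\le1.$$

If $A=1$, the speed is $1$ throughout the first transit. Then $t^*=1$ and $\rho=e^{-1}/2$. If $A=6$, then $W[s]\ge6(1-e^{-1/2})>2$ for $s\in[1/2,1]$. Then $t^*\ge\frac12+\frac52=3$ and $\rho\le3e^{-3}$.

Suppose that $t^*$ is continuous in $\rho$. Then so is $A$, and $2e\rho\le A\le2e^5\rho$. The intermediate value theorem gives $\rho_1<\rho_2$ with $A(\rho_1)=1$ and $A(\rho_2)=6$. Thus $e^{-1}/2<3e^{-3}$, that is $e^2<6$, which is false.

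If $W(t)$ were continuous in $\rho$ for each $t$, then $\xi(t)$ would be continuous in $\rho$ by dominated convergence. So would $t^*$, because $\dot\xi\ge1/5$. If every $\mathcal F(z_\rho)$ were a single forecast $\omega_\rho$, then compactness of $\Omega_r$ and (24) would make $\rho\mapsto\omega_\rho$ continuous. So would be $t^*=\int_0^1ds/\lambda(\omega_\rho(s))$. Both are excluded by the first part. ∎

## 5 Conclusion

Under Assumptions 1–4, a transport delay can be compensated exactly and globally even when future inputs determine its length. One more predictor layer, a self-consistent forecast of the load, suffices. In general this layer is neither unique nor continuous in the state, but a finite search retains global stability and gives a robustness margin.

Three limitations remain. We do not estimate the size of the lists or of the margins in Theorem 2. Under flux control we treat only the zero equilibrium. Finally, Proposition 1 excludes continuous exact compensation, and leaves open whether a continuous feedback can always stabilize without being exact.

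## Appendix A. The proofs of Lemmas 1, 3 and 4

### A.1 Proof of Lemma 1

Let $I(t)=\int_0^tX$ for $t\ge-\tau$, and let $J=I\circ\sigma$, so that $J'=p_1/\ell$. Put

$$E(s)=|z-\tilde z|_*+\max_{[0,s]}\big(\langle p_1\rangle+\langle\sigma\rangle+\langle J\rangle\big),\qquad V(s)=\int_0^s\langle p_2\rangle.$$

We claim that $\langle I\rangle(t)\le(1+M)E(s)$ for $-\tau\le t\le\min\{\sigma(s),\tilde\sigma(s)\}$. For $t\le0$ this follows from the definition of $|\cdot|_*$. For $t=\sigma(s')$ with $s'\le s$, it follows from

$$\langle I\rangle(t)\le\langle J\rangle(s')+\big|\tilde I(\tilde\sigma(s'))-\tilde I(\sigma(s'))\big|,$$

because $I$ and $\tilde I$ are $M$-Lipschitz. Consequently,

$$|I(\sigma(s)+\theta)-\tilde I(\tilde\sigma(s)+\theta)|\le(1+2M)E(s),\qquad\theta\in[-\tau,0].$$

Hence $\langle p_3\rangle(s)$ and the terms of $|z[s]-\tilde z[s]|_*$ involving $X$ are at most $CE(s)$. In particular, $\langle\ell\rangle\le C(E+\langle\omega\rangle)$.

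Gronwall's inequality for (10) now gives

$$\langle a\rangle(y,s)\le C\Big(\langle a\rangle(y,(y-D)^+)+V(s)+\int_0^s(E+\langle\omega\rangle)\Big).\tag{A.1}$$

Set $s=y$ in (A.1) and integrate in $y$. Separately, integrate the equations for $p_1,\sigma,J$. This yields

$$V(s)\le C\Big(\Delta(s)+\int_0^s(V+E)\Big),\qquad E(s)\le C\Big(\Delta(s)+V(s)+\int_0^sE\Big).$$

Insert the first inequality into the second. As $\Delta$ is nondecreasing, Gronwall's inequality gives $E+V\le C\Delta$. This proves (20). Integrating the bound on $\langle a\rangle$ over $y\in[s,s+D]$ completes the proof of (19). ∎

### A.2 Proof of Lemma 3

(i) Lemma 2 determines $p_1,p_2,\sigma$ on $[0,D]$, and thus $a(y,\cdot)$ for $y<D$. After time $\sigma(D)$, the function $X$ must be the solution of $\dot X=f(X,\kappa(X))$ starting from $p_1(D)$. This solution is global and bounded.

With $X$ known, $\sigma$ must solve

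$$\sigma'(s)=1\Big/\lambda\Big(X(\sigma),\int_{\sigma-\tau}^\sigma X,\ \omega(s)\Big),\qquad s\ge D.$$

The right-hand side is continuous, locally Lipschitz in $\sigma$, and lies between two positive constants. So $\sigma$ exists, is unique and tends to infinity.

Next, $p_2=\kappa(p_1)/\ell^\iota$ on $[D,\infty)$. For each $y\ge D$, equation (10) has a unique solution backward from $a(y,y)=p_2(y)$. By (7), it exists on all of $[y-D,y]$. With $b(s)=a(s+D,s)$, these functions form a compensated solution, and each step was forced.

The tail from $s$ solves $\Sigma$ with initial state $z[s]$ and forecast $\omega(s+\cdot)$. Its characteristic $a(s+D,s+\cdot)$ solves the corresponding problem (13). This proves (21).

(ii) We may assume $\alpha(r)\ge r$. Let $r=\|z\|$ and

$$\eta_1(r,t)=\eta\big(\alpha(r),(t-D/\underline\lambda)^+\big).$$

Choose $\bar\kappa\in\mathcal K_\infty$ with $|\kappa(X)|\le\bar\kappa(|X|)$. We have $\sigma(D)\le D/\underline\lambda$ and $\eta(c,0)\ge c$. Lemma 2 on $[0,D]$ and Assumption 2 on $[D,\infty)$ therefore give

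$$|p_1(s)|\le\eta_1,\qquad|p_2(s)|\le\eta_1+\underline\lambda^{-\iota}\bar\kappa(\eta_1),$$

where $\eta_1$ is evaluated at $(r,\sigma(s))$. Integrating (10) backward and using (7),

$$|a(y,s)|\le\exp(LD/\underline\lambda)\Big(|p_2(y)|+\frac1{\underline\lambda}\int_s^y\big(L|p_2|+\gamma(|p_1|)\big)\Big).$$

Since $\eta_1(r,\sigma(\cdot))$ is nonincreasing, (22) holds with $\beta_0=c\,[\eta_1+\bar\kappa(\eta_1)+\gamma(\eta_1)]$. The constant $c\ge1$ depends only on $L$, $D$ and $\underline\lambda$.

(iii) Apply Lemma 1 on $[0,D]$ with $b=\tilde b=0$. Lemma 2 and (7) supply the required bounds, and also bound $\psi$. Then $\max\langle p_1\rangle$, $\max\langle\ell\rangle$ and $\int_0^D\langle p_2\rangle$ are bounded by the right-hand side of (23). Gronwall's inequality for (13) gives (23).

(iv) Along a forecast trajectory, (ii) gives $|\partial_sa|\le C$, with $C$ depending only on a bound for $\|z\|$. Let $0\le y'-y\le D$. Since $G$ is locally Lipschitz, Gronwall's inequality gives

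$$|a(y,s)-a(y',s)|\le C\big(|a(y,s')-a(y',s')|+|y-y'|\big)\tag{A.2}$$

whenever both characteristics are defined at $s$ and $s'$. Taking $s'=y$, we obtain

$$|a(y,s)-a(y',s)|\le C\big(|p_2(y)-p_2(y')|+|y-y'|\big).\tag{A.3}$$

These two estimates hold for every forecast, with constants independent of it.

Under the hypotheses of (iv), $\ell$ is Lipschitz, so $p_2$ is Lipschitz on $[D,\infty)$. Compatibility says that $a(y,0)=u_0(y)$ holds at $y=D$ as well. Then (A.2) with $s'=0$ and $s=y$ shows that $p_2$ is Lipschitz on $[0,D]$. By (A.3) and the bound on $\partial_sa$, the function $a$ is Lipschitz. ∎

### A.3 Proof of Lemma 4

*Invariant set.* Let $\|z\|\le r$. By Lemma 3(ii), the functions $a$, $\partial_sa$, $p_1$ and $p_1'$ are bounded by constants depending only on $r$. So $W[s]$ is bounded in the same way. The integrand in (12) is bounded and Lipschitz in $s$, and the limits move at unit speed. Thus the integral has a Lipschitz constant depending only on $r$.

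The term $m_D(b)$ occurs only for $\iota=0$. In that case $p_2=\kappa(p_1)$ on $[D,\infty)$, and this function has a Lipschitz constant depending only on $r$. By (A.3) and the bound on $\partial_sa$, so does $b(s)=a(s+D,s)$. This gives $M_r$.

*Continuity.* Let $H$ be the quantity in parentheses on the right of (24). By (21), (23) and (19), the two forecast trajectories satisfy $\langle b\rangle\le C(\Delta+H)$ on $[0,S]$. Hence

$$\Delta(s)\le CH+C\int_0^s\Delta,$$

and so $\Delta\le CH$. Now (12) and (19) give (24).

*Fixed points.* By the Arzelà–Ascoli theorem, $\Omega_r$ is a compact convex subset of $C([0,\infty);\mathbb R^\nu)$ with the topology of locally uniform convergence. The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point [5]. Thus $\mathcal F(z)$ is nonempty. It is a closed subset of $\Omega_r$, hence compact.

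*Minimizers.* By Lemma 1, the map $\omega\mapsto w$ is continuous from $\Omega_r$ to $L^1(0,D)$. So for $c\in[0,D]$ the sets $\{\mu\le c\}=\{\int_c^D|w|=0\}$ are closed. Therefore $\mu$ is lower semicontinuous and attains its minimum on $\mathcal F(z)$. ∎

## Appendix B. Well-posedness of the predictor and of the perturbed closed loop

### B.1 Proof of Lemma 2

*Truncation.* To truncate $\Sigma$ at level $M$, multiply $f$ and $G$ by compactly supported Lipschitz functions with values in $[0,1]$. Choose these equal to $1$ when all arguments other than $x$ have modulus at most $M$. Also project each argument of $\lambda$ onto the ball of radius $M$. Inequalities (6) and (7) and the bounds of Assumption 3 are preserved.

The truncated system is solvable on any $[0,S]$ for bounded $\omega,b,d$, by the method of steps. Suppose that it is solved up to $s_0$, and take a step of length $\varsigma\le\underline\lambda\tau$. On this step $\sigma-\tau\le\sigma(s_0)$. In the notation of A.1, we then have $p_3=J-I(\sigma-\tau)$ with $I$ already known and Lipschitz.

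Given trial functions $(p_1,\sigma,J,p_2)$, compute $\ell$ and solve (10), (11) to get a new $p_2$. Integrate (8) and $J'=p_1/\ell$ to get new $p_1,\sigma,J$. The truncated data are bounded, so this map preserves a closed bounded set of trial functions with $0\le\sigma-\sigma(s_0)\le\tau$. On that set, its Lipschitz constant in the supremum norm is at most $C\varsigma$, with $C$ uniform over $[0,S]$. Finitely many contraction steps cover $[0,S]$.

*A priori bound.* Let $d=0$, let $N$ bound $\|z\|$ and $|b|$ on $[0,S]$, and put $P(s)=\max_{[0,s]}|p_1|$. By (7) and (10),

$$|a(y,s)|\le c\Big(N+\gamma(P(s))+\int_0^s|p_2|\Big).$$

Take $y=s$ and apply Gronwall's inequality. Using $\ell\le\bar\lambda$ when $\iota=1$, we find that $|p_2|$, $|a|$ and $|\ell^\iota p_2|$ are at most $c(N+\gamma(P(s)))$, for a larger $c=c(S)$. Then (6) gives

$$\underline\lambda\,\frac{d}{ds}\Theta(p_1)\le L_0\Theta(p_1)+\mathcal G(2cN)+\mathcal G\big(2c\gamma(P(s))\big).$$

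The maximum $P(s)$ is attained. So by (7), the last term is at most $C(1+\max_{[0,s]}\Theta(p_1))$. Gronwall's inequality and the properness of $\Theta$ bound $p_1$, and hence $a$, $p_3$ and $\ell^\iota p_2$. These bounds depend only on $N$ and $S$, and not on $\omega$ or $M$.

If $M$ exceeds these bounds and $\sup_{[0,S]}|\omega|$, the truncation is inactive. This proves existence, and Lemma 1 gives uniqueness.

*First transit.* On $[0,D]$, the equations for $p_1$, $\sigma$ and $a(y,\cdot)$ with $y<D$ do not involve $b$. So we may take $b=0$. For $\|z\|\le r$, the a priori bound and the identities $f(0,0)=0$ and $G(x,0,0,0)=0$ give, along the solution,

$$|f|\le C_r(|p_1|+|p_2|),\qquad|G|\le C_r(|a|+|p_2|+|p_1|).$$

Apply Gronwall's inequality to the running supremum of $|p_1|+|a|$. It yields the bound $C_r'\|z\|$, with $C_r'$ nondecreasing in $r$ and independent of $\omega$. Any $\alpha\in\mathcal K_\infty$ with $\alpha(r)\ge2C_r'r$ has the required property. ∎

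### B.2 Proof of Lemma 5

Write $z=z(0)$ and $\omega=\omega_0$, and mark the forecast trajectory of $(z,\omega)$ by hats. All constants below depend only on $r$. By Lemmas 3 and 4, there is $M$ such that

$$\hat p_1,\ \hat p_3,\ \hat a,\ \hat b,\ \hat\ell,\ \hat\ell^\iota\hat p_2,\ \omega,\ \mathcal T_z\omega$$

are all bounded by $M-1$. Choose $T\ge1$ with $\beta(r,T-1)\le r/4$, and put $S=M(T+1)$. Then $\hat\sigma(S)\ge T+1$. Let $\delta\le1$.

*Existence for a truncated loop.* Truncate $\Sigma$ at level $M$, and let $\Pi$ be the projection onto the ball of radius $M$. For measurable signals $(\varpi,b)$ bounded by $M$, solve the truncated system with inputs $(\varpi,b,d)$. These solutions are uniformly bounded on $[0,S]$. Consider the equations

$$b(s)=\Pi\big(\Phi(z[s],\omega(s+\cdot))+e(s)\big),\qquad\varpi(s)=\Pi\Big(\int_s^{s+D}m(y-s,a(y,s))\,dy+m_D(b(s))\Big).\tag{B.1}$$

Substitute the first right-hand side for $b(s)$ in the term $m_D$. By (19) and (23), changing $(\varpi,b)$ then changes both right-hand sides at $s$ by at most $C\int_0^s(\langle\varpi\rangle+\langle b\rangle)$. They thus define a contraction in an exponentially weighted supremum norm, and (B.1) has a solution on $[0,S]$.

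*Comparison with the forecast.* The forecast trajectory solves the same truncated system with inputs $(\omega,\hat b,0)$. Put

$$\Delta(s)=\int_0^s\big(|\varpi-\omega|+|b-\hat b|+|d|\big).$$

By (19), (21), (23) and the bound on the residual,

$$|b-\hat b|\le C\Delta+\delta,\qquad|\varpi-\omega|\le|\varpi-\mathcal T_z\omega|+\delta\le C\big(\Delta+|b-\hat b|\big)+\delta.$$

Gronwall's inequality gives $\Delta\le C\delta$. By (19) and (20), the functions $p_1,p_3,\sigma,\ell,a,\ell^\iota p_2$ and the arguments of $\Pi$ in (B.1) differ from their forecast values by at most $C_1\delta$ in the supremum norm.

Choose $\delta$ with $C_1\delta\le\min\{1,r/16\}$. Then all truncations and projections are inactive, so we have a solution of the original perturbed loop. It covers $0\le t\le T$, since $\sigma(S)\ge T$. Uniqueness follows from (25) as in Theorem 1(a).

*Estimate.* By (22) and $|\sigma-\hat\sigma|\le1$,

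$$|X(t)|+\|u(\cdot,t)\|_\infty\le\beta_0\big(r,(t-1)^+\big)+r/8,\qquad0\le t\le T.$$

With (26), this gives $\|z(t)\|\le\beta(r,(t-1)^+)+r/4$. Both assertions of the lemma follow. ∎
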